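# Uniform universality of fading memory echo state networks extends to unbounded inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks (ESNs) with the echo state and fading memory properties are known to approximate uniformly every fading memory filter whose inputs stay in a fixed ball. This note removes the bound on the inputs. For any set of input values and any bounded, uniformly continuous, non-constant activation, we determine exactly which filters are uniform limits of such networks. For sigmoids and unrestricted inputs, the answer consists of three explicit conditions at infinity. For rectifiers we obtain a criterion that also allows unbounded outputs, with one network accurate at all input amplitudes.

## 1 The problem

**Main goal.** Gonon and Ortega [1] proved that a fading memory filter with inputs bounded by $M$ is a uniform limit of ESNs that have the echo state property (ESP) and the fading memory property (FMP). Their networks depend on $M$, and the guarantee is lost when an input exceeds that bound. We give necessary and sufficient conditions for uniform approximation with no bound on the inputs. The theorem of [1] is the special case in which the input values form a closed ball.

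**Context and motivation.** Uniform universality of ESNs was established in [2] and completed in [1]. Later uniform results for random weights [3] and simple cycle reservoirs [4] also assume bounded inputs. Unbounded inputs have been treated mainly with weaker criteria, such as $L^p$ norms for a given input law [5] or weighted norms that discount large inputs [6]. These criteria give no uniform control of the response to outliers.

The closest work is that of van Nuland [7] on feedforward networks on all of $\mathbb R^d$. He showed that one hidden layer uniformly approximates every continuous function vanishing at infinity. For sigmoids he identified the closure of the networks with at least two hidden layers, and showed that one layer gives a strictly smaller space.

Two further difficulties arise for ESNs. First, the remote past passes through infinitely many layers, and the ESP is only a statement about each input separately. Jaeger [8] derived uniform forgetting from it for compact input sets, and we need the same conclusion without compactness. Second, the present input passes through a single layer, in which it also has to interact with the past. We therefore need an intrinsic description of the one-layer space and of that interaction.

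*The main theorem below resolves both difficulties and identifies the uniform closure of the ESNs with the ESP, for every input set and every activation allowed in [1].*

The proofs use Cybenko's duality argument [9], the differentiation in the weights of Leshno et al. [10], and the astral compactification of Dudík, Schapire and Telgarsky [11]. They also use the classical injectivity of the hemispherical and cosine transforms [12], whose short proofs are included. As in [1], the results are qualitative and give no bound on the number of neurons.

## 2 The results

For a non-empty set $Z\subset\mathbb R^d$, let $K_Z:=Z^{\mathbb Z_-}$ carry the product topology. We write $K_M$ when $Z$ is the closed ball of radius $M$. Let $(Tz)_t:=z_{t-1}$.

A causal, time-invariant filter $U$ is determined by its functional $H(z):=U(z)_0$ through $U(z)_{-k}=H(T^kz)$, and the two have the same supremum norm. We therefore work with functionals. We take them real-valued, since vector outputs are obtained by running networks in parallel.

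An ESN is a system
$$x_t=\sigma(Ax_{t-1}+Cz_t+\zeta),\qquad y_t=Wx_t, \tag{2.1}$$
with $x_t\in\mathbb R^N$ and a continuous activation $\sigma$ applied componentwise. It has the ESP on $K_Z$ if each $z\in K_Z$ admits exactly one solution $(x_t)_{t\le0}$. Its functional is then $z\mapsto Wx_0$, and the FMP means that this functional is continuous. We call the ESN *triangular* if $A$ is strictly lower triangular. Such a network has the ESP and the FMP on every $K_Z$, since its state is an explicit continuous function of the last $N$ inputs.

For bounded $\sigma$ we use two spaces of bounded functions on $K_Z$:

- $\mathcal E(Z)$ is the uniform closure of the functionals of all ESNs that have the ESP on $K_Z$.
- $\mathcal P$ is the uniformly closed unital algebra generated by the functions $\sigma(c\cdot z_t+b)$, with $c\in\mathbb R^d$, $b\in\mathbb R$ and $t\le-1$.

A *sigmoid* is a continuous function with distinct finite limits at $\pm\infty$. A property holds for *generic* $v$ in a vector space $V$ if it holds outside a countable union of proper subspaces of $V$.

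**Theorem 2.1 (Uniform closure of the echo state family).** *Let $\sigma$ be bounded, uniformly continuous and non-constant.*

**(i)** *For every $Z$, an ESN with the ESP on $K_Z$ also has the FMP, and $\mathcal E(Z)$ is the closed linear span of the functionals*
$$\sigma(c\cdot z_0+b),\qquad \big(\sigma(c\cdot z_0+b)-\sigma(c\cdot z_0+b')\big)P(z), \tag{2.2}$$
*with $c\in\mathbb R^d$, $b,b'\in\mathbb R$ and $P\in\mathcal P$. For any $\eta>0$, the approximating networks can be chosen triangular with $\|A\|<\eta$. If $Z$ is compact, then $\mathcal E(Z)=C(K_Z)$.*

**(ii)** *Let $\sigma$ be a sigmoid. A functional $H$ on $(\mathbb R^d)^{\mathbb Z_-}$ belongs to $\mathcal E(\mathbb R^d)$ if and only if the following three conditions hold.*

- **(a)** *$H(z^n)$ has a finite limit whenever $c\cdot z^n_t$ converges in $[-\infty,\infty]$ for every $c$ and $t$. In particular, the limits*
$$H^v(z):=\lim_{s\to\infty}H(\dots,z_{-2},z_{-1},z_0+sv),\qquad v\in\mathbb R^d,$$
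*exist.*
- **(b)** *For every $v$, the functional $H^v-H^{-v}$ is constant.*
- **(c)** *For every subspace $V\subset\mathbb R^d$, the functional $H^v+H^{-v}$ is the same for generic $v\in V$.*

For $d=1$, condition (a) says that $H$ extends continuously to $[-\infty,\infty]^{\mathbb Z_-}$, and (c) is automatic. Condition (b) then says that the difference between the responses to $z_0=+\infty$ and $z_0=-\infty$ does not depend on the past.

**Proof.** Steps 1–3 prove (i), and Steps 4–6 prove (ii).

**Step 1. The ESP forces uniform forgetting.** Consider an ESN with the ESP on $K_Z$. Let $Q:=[-\|\sigma\|_\infty,\|\sigma\|_\infty]^N$ and, for $u\in Z$, let $F_u(x):=\sigma(Ax+Cu+\zeta)$. We claim that
$$\sup_{z\in K_Z}\operatorname{diam}\,F_{z_0}\circ\cdots\circ F_{z_{-n}}(Q)\longrightarrow0. \tag{2.3}$$

The maps $F_u:Q\to Q$ are equicontinuous, so their closure $\mathcal F$ in $C(Q,Q)$ is compact. The diameter of $\Phi_0\circ\cdots\circ\Phi_n(Q)$ is continuous in $(\Phi_k)\in\mathcal F^{\mathbb N}$ and non-increasing in $n$. If (2.3) fails, compactness gives $\delta>0$ and one sequence $(\Phi_k)$ for which all these diameters are at least $3\delta$. Put
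$$Q_k:=\bigcap_{n\ge k}\Phi_k\circ\cdots\circ\Phi_n(Q).$$
These are decreasing intersections of compact sets. Hence $\Phi_k(Q_{k+1})=Q_k$ and $\operatorname{diam}Q_0\ge3\delta$.

We now replace the maps $\Phi_k$, one at a time, by maps coming from actual inputs. Set $G_0:=\mathrm{id}$. Given the uniformly continuous map $G_k$, choose $z_{-k}\in Z$ so that $G_{k+1}:=G_k\circ F_{z_{-k}}$ satisfies
$$\|G_{k+1}-G_k\circ\Phi_k\|_\infty\le2^{-k-1}\delta .$$
Then $\operatorname{diam}G_{k+1}(Q_{k+1})\ge\operatorname{diam}G_k(Q_k)-2^{-k}\delta$. It follows that $\operatorname{diam}G_k(Q)\ge\delta$ for all $k$, so $\bigcap_kG_k(Q)$ contains two points. The identity $\Phi_k(Q_{k+1})=Q_k$, applied now to the sequence $(F_{z_{-k}})$, shows that each of them is the final state of a solution with input $z$. This contradicts the ESP and proves (2.3).

Consequently, $x_0$ is the uniform limit of the continuous functions $z\mapsto F_{z_0}\circ\cdots\circ F_{z_{-n}}(0)$, which gives the FMP.

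**Step 2. Every ESN functional lies in the closed span of (2.2).** Let $P\in\mathcal P$. Take a finite continuous partition of unity $(\chi_j)$ on a compact interval containing the range of $P$, with $\chi_j$ supported near a point $b_j$. Then $\chi_j(P)\in\mathcal P$. As the supports shrink,
$$\sum_j\chi_j(P)\,\sigma(c\cdot z_t+b_j)\longrightarrow\sigma(c\cdot z_t+P)\quad\text{uniformly.} \tag{2.4}$$
For $t\le-1$ this shows that $\sigma(c\cdot z_t+P)\in\mathcal P$. By induction and (2.3), all components of $x_{-1}$ belong to $\mathcal P$.

Each component of $x_0$ therefore has the form $\sigma(c\cdot z_0+P)$. For $t=0$, the sum in (2.4) equals
$$\sigma(c\cdot z_0)+\sum_j\big(\sigma(c\cdot z_0+b_j)-\sigma(c\cdot z_0)\big)\chi_j(P),$$
which is in the span of (2.2).

**Step 3. Triangular networks approximate (2.2).** Let $\mathcal N$ be the set of functionals of triangular ESNs with $\|A\|<\eta$. Running networks in parallel shows that it is a vector space, and it contains $\sigma(c\cdot z_0+b)$.

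Fix $F\in\mathcal N$ and $c\in\mathbb R^d$, and write $Y:=F\circ T$ and $u:=c\cdot z_0$. Appending one neuron shows that
$$\sigma(u+sY+b)\in\mathcal N$$
for all $b$ and all $s$ in a fixed neighbourhood of zero. Integrating in $b$ against $\kappa\in C_c^\infty(\mathbb R)$, we may replace $\sigma$ by $\sigma*\kappa$ and remain in $\overline{\mathcal N}$. Since $Y$ and all derivatives of $\sigma*\kappa$ are bounded, we can differentiate in $s$ in the supremum norm. This gives
$$(\sigma*\kappa)^{(k)}(u+b)\,Y^k\in\overline{\mathcal N}.$$
Fix $h>0$ and let $\Delta g:=g(\cdot+h)-g$. Integrate $k$ times in $b$ over intervals of length $h$, and let $\kappa$ run through an approximate identity. We obtain $\Delta^k\sigma(u+b)Y^k\in\overline{\mathcal N}$ for all $b$.

The boundedness of $\sigma$ lets us lower the order of the difference. Suppose that $j\ge1$ and $\Delta^{j+1}\sigma(u+b)Y^k\in\overline{\mathcal N}$ for all $b$. Summing translates gives
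$$\big(\Delta^j\sigma(u+b)-\Delta^j\sigma(u+b+ih)\big)Y^k\in\overline{\mathcal N},\qquad i\ge0.$$
Moreover,
$$\frac1n\sum_{i=0}^{n-1}\Delta^j\sigma(u+b+ih)=\frac{\Delta^{j-1}\sigma(u+b+nh)-\Delta^{j-1}\sigma(u+b)}n$$
tends uniformly to zero. Hence $\Delta^j\sigma(u+b)Y^k\in\overline{\mathcal N}$. Descending to $j=1$ yields
$$\big(\sigma(c\cdot z_0+b)-\sigma(c\cdot z_0+b')\big)(F\circ T)^k\in\overline{\mathcal N}. \tag{2.5}$$
This is immediate for $k=0$, and it extends by continuity to all $F\in\overline{\mathcal N}$.

Taking $c=0$, $k=1$ and $\sigma(b)\ne\sigma(b')$ shows that $\overline{\mathcal N}$ is invariant under $F\mapsto F\circ T$. Every generator of $\mathcal P$ is therefore of the form $F\circ T$ with $F\in\overline{\mathcal N}$. Products are linear combinations of powers of sums, so (2.5) gives all the functionals (2.2).

Finally, let $Z$ be compact. By [13, Theorem 2], the functions $\varphi(c\cdot x+b)$ span a dense subspace of $C(Z)$ whenever $\varphi$ is continuous, bounded and non-constant. This applies to $\sigma$ and, for a suitable $h$, to $\Delta\sigma$. The Stone–Weierstrass theorem then gives $\mathcal E(Z)=C(K_Z)$.

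**Step 4. Compactification of the input values.** Embed $\mathbb R^d$ in $[-\infty,\infty]^{\mathbb R^d}$ by $x\mapsto(c\cdot x)_c$, and let $\Omega$ be its closure. This is the astral space of [11], and we verify the properties we need. It is compact and Hausdorff, and $\mathbb R^d$ is the open subset on which the coordinates indexed by a basis are finite. By Stone–Weierstrass, $C(\Omega)$ is generated as a closed algebra by the *ridge functions*
$$g(c\cdot x),\qquad g\in C([-\infty,\infty]).$$

A point $\xi\in\Omega\setminus\mathbb R^d$ is the limit of a net whose norms tend to infinity and whose directions converge to a unit vector $v(\xi)$. Thus
$$\xi(c)=\pm\infty\quad\text{whenever}\quad\pm c\cdot v(\xi)>0. \tag{2.6}$$
This relation determines $v(\xi)$ and is preserved under limits of pairs $(\xi,v(\xi))$. Hence $\xi\mapsto v(\xi)$ is continuous.

For a fixed unit vector $v$, the points with $v(\xi)=v$ form a $G_\delta$ set. They are distinguished by their restrictions to $v^\perp$, which lie in the astral space of $v^\perp$. By induction on $d$, every point of $\Omega$ is a $G_\delta$ set, and so has a countable neighbourhood base. The same is then true in $\Omega^{\mathbb Z_-}$. It follows that (a) holds exactly when $H$ extends continuously to $\Omega^{\mathbb Z_-}$.

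For $f\in C(\Omega)$ and $v\in\mathbb R^d$, define
$$f^v(x):=\lim_{s\to\infty}f(x+sv),\qquad S_vf:=\frac{f^v+f^{-v}}2,\qquad D_vf:=\frac{f^v-f^{-v}}2.$$
The map $f\mapsto f^v$ is linear, multiplicative and contractive. It fixes $g(c\cdot x)$ if $c\perp v$, and otherwise sends it to the constant $g(\pm\infty)$, according to the sign of $c\cdot v$. It therefore maps $C(\Omega)$ into itself. Checking on ridge functions, we find for all $f\in C(\Omega)$ that
$$f(\xi)=f^{v(\xi)}(\xi)\quad(\xi\notin\mathbb R^d),\qquad \lim_{\epsilon\downarrow0}\|f^{v+\epsilon w}-(f^v)^w\|_\infty=0. \tag{2.7}$$

**Step 5. The closure of one hidden layer.** Let $\mathcal R$ be the closed span of the ridge functions, and $\mathcal R_0$ the closed span of those with $g(-\infty)=g(\infty)$. Let $\mathcal B$ consist of the $f\in C(\Omega)$ such that:

- $D_vf$ is constant for every $v$;
- for every subspace $V$ there is a function $S_Vf$ with $S_vf=S_Vf$ for generic $v\in V$.

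In particular, $S_{\{0\}}f=f$. Let $\mathcal B_0$ consist of the $f\in\mathcal B$ with $D_vf=0$ for all $v$. We prove that
$$\mathcal R=\mathcal B,\qquad\mathcal R_0=\mathcal B_0. \tag{2.8}$$

Both $\mathcal B$ and $\mathcal B_0$ are closed subspaces. For $f=g(c\cdot x)$ we have
$$D_vf=\frac{g(\infty)-g(-\infty)}2\operatorname{sign}(c\cdot v),\qquad
S_Vf=\begin{cases}f,&c\perp V,\\[2pt] \frac{g(\infty)+g(-\infty)}2,&c\not\perp V.\end{cases} \tag{2.9}$$
Hence $\mathcal R\subset\mathcal B$ and $\mathcal R_0\subset\mathcal B_0$. We obtain the reverse inclusions by duality, in three parts.

*Iterated limits.* Let $f\in\mathcal B$. Since $f^{\pm v}=S_vf\pm D_vf$ and $D_vf$ is constant, (2.7) gives
$$S_wS_vf=\lim_{\epsilon\downarrow0}S_{v+\epsilon w}f,\qquad D_wS_vf=\lim_{\epsilon\downarrow0}D_{v+\epsilon w}f-D_vf.$$
Thus $D_wS_Vf$ is always constant, and it vanishes when $f\in\mathcal B_0$. Furthermore, for any subspaces $V$ and $E$,
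$$S_wS_Vf=S_{V+E}f\quad\text{for generic }w\in E. \tag{2.10}$$
To see this, note that none of the countably many exceptional subspaces of $V+E$ contains both $V$ and $E$. For generic $v\in V$ and generic $w\in E$, each of them therefore contains $v+\epsilon w$ for at most one $\epsilon$. Taking the limit through the remaining values of $\epsilon$ proves (2.10).

We also need that $S_Vf$ is invariant under translations by $V$. Indeed, $f$ lies in the closed algebra generated by countably many ridge functions. A generic $v\in V$ is orthogonal to one of their directions only if all of $V$ is. For such $v$, both $f^v$ and $f^{-v}$ have the required invariance.

*Decomposition of measures.* Let $\mu$ be a finite signed Radon measure on $\Omega$, and let $V$ be a subspace. We claim that
$$\int S_Vf\,d\mu=\sum_L\left(\int S_Lf\,d\lambda_L+\int D_wS_Lf\,d\nu_L(w)\right)\quad\text{for all }f\in\mathcal B. \tag{2.11}$$
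Here $L$ ranges over countably many subspaces, $\lambda_L$ is a signed measure on $L^\perp$, and $\nu_L$ is a signed measure on the unit sphere of $L^\perp$. These measures do not depend on $f$, and their total variations sum to at most $(1+\dim V^\perp)\|\mu\|$.

We argue by induction on $\dim V^\perp$. The orthogonal projection $\pi$ onto $V^\perp$ extends continuously to $\Omega$ by $(\pi\xi)(c):=\xi(\pi c)$, and $S_Vf\circ\pi=S_Vf$. We may therefore assume that $\mu$ is supported on the closure of $V^\perp$. This settles the case $V^\perp=\{0\}$.

In general, let $\lambda_V$ be the restriction of $\mu$ to $V^\perp$, and let $\mu_\infty$ be the remaining part. Let $\nu_V$ and $\rho$ be the images of $\mu_\infty$ and $|\mu_\infty|$ under $\xi\mapsto v(\xi)$. Both are carried by the unit sphere of $V^\perp$. By (2.7),
$$\int S_Vf\,d\mu=\int S_Vf\,d\lambda_V+\int D_wS_Vf\,d\nu_V(w)+\int(S_{v(\xi)}S_Vf)(\xi)\,d\mu_\infty(\xi).$$
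The integrands are bounded and Borel, because $w\mapsto D_wS_Vf$ is a pointwise limit of continuous functions.

Up to a $\rho$-null set, the sphere can be partitioned into countably many Borel sets $B_j$ with the following property: $B_j$ lies in a non-zero subspace $E_j\subset V^\perp$ and meets every proper subspace of $E_j$ in a null set. To construct them, remove first the lines of positive measure, then the planes of positive remaining measure, and so on. At each stage, distinct subspaces of the current dimension intersect in a set of zero remaining measure. Only countably many are therefore removed.

Let $\mu_j$ be the restriction of $\mu_\infty$ to $\{v(\xi)\in B_j\}$. By (2.10), the last integral above equals
$$\sum_j\int S_{V+E_j}f\,d\mu_j .$$
The induction hypothesis applies to each term. Since $\sum_j\|\mu_j\|\le\|\mu\|$ and $\|\lambda_V\|+\|\nu_V\|\le\|\mu\|$, the claim follows.

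*Annihilating measures.* Suppose that $\mu$ annihilates $\mathcal R_0$, and use (2.11) with $V=\{0\}$. If some $\lambda_L$ is non-zero, choose such an $L$ of least dimension. The case $L=\mathbb R^d$ is excluded by testing with $f=1$.

Otherwise, a generic $c\in L^\perp$ is orthogonal to no other subspace $L'$ with $\lambda_{L'}\ne0$. For such $c$, (2.9) and (2.11) give
$$\int g(c\cdot x)\,d\lambda_L(x)=0\qquad\text{for all }g\in C_0(\mathbb R).$$
The Fourier transform of $\lambda_L$ thus vanishes at generic $c$, and hence everywhere. This is a contradiction. All $\lambda_L$ therefore vanish, and $\mu$ annihilates $\mathcal B_0$.

Now suppose that $\mu$ annihilates $\mathcal R$, so that again all $\lambda_L$ vanish. Since $D_{-w}=-D_w$, we may replace each $\nu_L$ by its odd part. If one of them is non-zero, choose such an $L$ of least dimension. Testing with $\tanh(c\cdot x)$ as above gives
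$$\int\operatorname{sign}(c\cdot w)\,d\nu_L(w)=0$$
for generic, and hence almost every, $c\in L^\perp$. Convolution in $c$ with the standard Gaussian on $L^\perp$ yields
$$\int\operatorname{erf}(c\cdot w/\sqrt2)\,d\nu_L(w)=0\qquad\text{for all }c\in L^\perp.$$
Every odd Taylor coefficient of $\operatorname{erf}$ is non-zero, so all odd moments of $\nu_L$ vanish. Its even moments vanish because it is odd. Thus $\nu_L=0$, a contradiction, and $\mu$ annihilates $\mathcal B$. The Hahn–Banach theorem now gives (2.8).

**Step 6. Conclusion.** Let $\sigma$ be a sigmoid. For $\alpha<\beta$ and $a\to\infty$, the functions
$$\sigma(a(x-\alpha)+\sqrt a)-\sigma(a(x-\beta)+\sqrt a)$$
belong to $C_0(\mathbb R)$ and converge boundedly and pointwise to a non-zero multiple of $\mathbf 1_{[\alpha,\beta)}$. No non-zero finite measure annihilates all of them, so their span is dense in $C_0(\mathbb R)$.

Hence the functions $\sigma(c\cdot x+b)$ span a dense subspace of $\mathcal R$. Their differences with a common $c$ span a dense subspace of $\mathcal R_0$. Also $\mathcal P=C(\Pi)$, where $\Pi:=\prod_{t\le-1}\Omega$. By (i),
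$$\mathcal E(\mathbb R^d)=\overline{\operatorname{span}}\,\{\,r(z_0),\ r_0(z_0)P(z): r\in\mathcal R,\ r_0\in\mathcal R_0,\ P\in C(\Pi)\}. \tag{2.12}$$
These generators satisfy (a)–(c), and the three conditions pass to linear combinations and uniform limits.

Conversely, let $H$ satisfy (a)–(c). By Step 4 it extends continuously to $\Pi\times\Omega$, so $p\mapsto f_p:=H(p,\cdot)$ is continuous from $\Pi$ to $C(\Omega)$. Fix a past $p_0$ with entries in $\mathbb R^d$. Conditions (b) and (c), together with (2.8), give
$$f_{p_0}\in\mathcal R,\qquad f_p-f_{p_0}\in\mathcal R_0$$
for every past $p$ with entries in $\mathbb R^d$. By density, this holds for all $p\in\Pi$.

Given $\epsilon>0$, choose finitely many points $p_j$ and a continuous partition of unity $(\chi_j)$ on $\Pi$ such that $\|f_p-f_{p_j}\|_\infty<\epsilon$ whenever $\chi_j(p)\neq0$. Then
$$f_{p_0}(z_0)+\sum_j(f_{p_j}-f_{p_0})(z_0)\,\chi_j(p)$$
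belongs to (2.12) and is within $\epsilon$ of $H$. $\blacksquare$

Part (ii) covers every functional that extends continuously to $(\mathbb R^d\cup\{\infty\})^{\mathbb Z_-}$, since $H^v$ is then independent of $v\ne0$. One example is the bounded solution of the outlier-resistant recursion
$$y_t=\alpha y_{t-1}+\beta\,\frac{z_t-y_{t-1}}{1+(z_t-y_{t-1})^2},\qquad|\alpha|+|\beta|<1.$$
It also covers every functional that satisfies (a) and does not depend on $z_0$. A delay of one time step therefore removes conditions (b) and (c).

Without a delay, neither condition can be dropped. For $d=1$, the functional $\tanh(z_0)\tanh(z_{-1})$ violates only (b). For $d\ge2$ and $c\neq0$, the functional $(c\cdot z_0)^2/(1+\|z_0\|^2)$ violates only (c).

The theorem also adds a global bound to approximation on compact sets.

**Corollary 2.2.** *Let $\sigma$ be a sigmoid, let $H$ be continuous on a compact set $\mathcal K\subset(\mathbb R^d)^{\mathbb Z_-}$, and let $\epsilon>0$. Some triangular ESN satisfies $|H-H_{\rm ESN}|\le\epsilon$ on $\mathcal K$ and $|H_{\rm ESN}|\le\max_{\mathcal K}|H|+\epsilon$ on all inputs.*

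**Proof.** By Stone–Weierstrass, $H$ is within $\epsilon/2$ on $\mathcal K$ of a continuous function of finitely many inputs. After truncation and multiplication by a cutoff, this function has compact support in those inputs and is bounded by $\max_{\mathcal K}|H|$. It satisfies (a)–(c), so a triangular ESN approximates it within $\epsilon/2$ everywhere. $\blacksquare$

Every input law is tight, and bounded continuous functionals are dense in its $L^p$ spaces for $1\le p<\infty$. For sigmoids, the corollary thus also recovers the $L^p$ universality of [5].

Unbounded outputs require an unbounded activation. Write $x_+:=\max(x,0)$, and call $\sigma$ a *rectifier* if it is continuous and $\sigma(x)-x_+$ is bounded. Examples are ReLU, softplus, ELU and GELU.

**Theorem 2.3 (Universality at all input amplitudes).** *Let $\sigma$ be a rectifier.*

**(i)** *Let $H$ be a functional on the space of all bounded input sequences. The following are equivalent.*

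1. *For every $\epsilon>0$, one triangular ESN satisfies*
$$|H(z)-H_{\rm ESN}(z)|\le\epsilon(1+\|z\|_\infty)\quad\text{for all bounded }z.$$
2. *$H$ has the FMP on every $K_M$, the functionals $H(sz)/s$ converge uniformly on $K_1$ as $s\to\infty$, and their positively homogeneous limit $H_\infty$ is such that*
$$x\mapsto H_\infty(\dots,0,0,x)-H_\infty(\dots,0,0,-x)$$
*is linear.*

**(ii)** *Let $d=1$. Every continuous piecewise affine function of finitely many inputs, with finitely many pieces, is a uniform limit of triangular ESNs on $\mathbb R^{\mathbb Z_-}$. It is realized exactly if $\sigma(x)=x_+$. Every functional satisfying (a) is also such a uniform limit.*

The linearity condition in (i) is automatic if $d=1$ or if $H$ does not depend on $z_0$. Part (i) applies, for instance, to the volatility filters $(\omega+\sum_k\alpha_kz_{-k}^2)^{1/2}$ with $\omega\ge0$ and summable $\alpha_k\ge0$. Unlike in Theorem 2.1, necessity is asserted only for triangular networks.

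**Proof.** The function $\sigma(Rx)/R$ tends uniformly to $x_+$ as $R\to\infty$. A network with that activation becomes a $\sigma$-network after rescaling. In a triangular network, errors propagate through finitely many layers. Hence every triangular ReLU functional is a uniform limit of triangular $\sigma$-functionals, and it suffices to construct ReLU networks.

**(i)** The functional of a triangular $\sigma$-network differs by a bounded amount from that of the ReLU network with the same $A,C,W$ and zero bias. The latter is positively homogeneous, and its value at $(\dots,0,0,x)$ is $W(Cx)_+$. Since $W(Cx)_+-W(-Cx)_+=WCx$, every triangular network satisfies statement 2. That statement is preserved under the convergence in statement 1, so 1 implies 2.

For the converse, we first approximate $H_\infty$. It is continuous on the compact set $K_1$ and positively homogeneous. For $k$ large, therefore,
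$$|H_\infty(z)-h(y,z_0)|\le\epsilon\|z\|_\infty,\qquad y:=(z_{-k},\dots,z_{-1}),$$
where $h$ is obtained from $H_\infty$ by setting the earlier inputs to zero. Linear functions of $z_0$ are realized exactly. After subtracting one, we may assume that $h(0,\cdot)$ is even.

On the cone $\{(\tau,y,x):|\tau|=\|y\|_1\}$, define
$$\widetilde h(\tau,y,x):=\begin{cases}h(y,x),&\tau\ge0,\\ h(-y,-x),&\tau\le0.\end{cases}$$
The two definitions agree at $\tau=0$. The function $\widetilde h$ is continuous, even and positively homogeneous. By Tietze's theorem on the unit sphere and symmetrization, it extends to the whole space with these properties.

The functions $w\mapsto|a\cdot w|$ span a dense subspace of the even continuous functions on the sphere. This follows from the Gaussian argument in Step 5, since the Gaussian convolution of the absolute value has all its even Taylor coefficients non-zero. Thus $h(y,z_0)$ is approximated within $\epsilon\|z\|_\infty$ by a linear combination of functions
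$$\big|a\cdot(\|y\|_1,y,z_0)\big|.$$
A triangular ReLU network realizes these exactly. A delay line stores the positive and negative parts of the entries of $y$, from which $y$ and $\|y\|_1$ are read linearly. Two further neurons compute each absolute value.

It remains to approximate $G:=H-H_\infty$. Choose $R$ such that $\sup_{K_s}|G|\le\epsilon s$ for all $s\ge R$. Apply Corollary 2.2 on $K_R$ with the sigmoid $(x+1)_+-x_+$, replacing each of its neurons by two ReLU neurons. The resulting network has error at most $\epsilon$ on $K_R$ and is bounded everywhere by $\epsilon R+\epsilon$. Its error is therefore at most $2\epsilon(1+\|z\|_\infty)$ on every bounded input. Adding the approximations of $H_\infty$ and $G$ proves statement 1.

**(ii)** We eliminate one input at a time, in the spirit of the nested representations of [14]. The induction is on the number of inputs involved, and it starts with the constants.

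Every continuous piecewise affine function is a linear combination of maxima of finitely many affine functions [15]. It therefore suffices to treat
$$f(y,x)=\max_{1\le j\le r}\big(s_jx+F_j(y)\big),\qquad s_1<\dots<s_r,$$
where $x=z_0$, the vector $y$ collects the earlier inputs, and the $F_j$ are continuous and piecewise affine. The maximum is attained only at indices greater than $i$ exactly when $x$ exceeds
$$\theta_i(y):=\min_{k>i}\ \max_{j\le i}\ \frac{F_j(y)-F_k(y)}{s_k-s_j}.$$
Consequently,
$$f(y,x)=s_1x+F_1(y)+\sum_{i=1}^{r-1}(s_{i+1}-s_i)\big(x-\theta_i(y)\big)_+ .$$
Indeed, for fixed $y$ the two sides agree for sufficiently negative $x$ and have the same derivative almost everywhere.

By induction, $F_1$ and the $\theta_i$ are linear readouts of the state at time $-1$ of a triangular ReLU network. Since $u=u_+-(-u)_+$, one further layer realizes $f$ at time $0$.

Finally, a functional satisfying (a) is continuous on the compact space $[-\infty,\infty]^{\mathbb Z_-}$. It changes uniformly little when remote inputs are set to zero and the remaining ones are clipped to a large interval. Piecewise affine interpolation on the resulting cube, composed with the clipping, gives a uniform approximation of the kind just realized. $\blacksquare$
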